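# Sharp Limits of Gradient-Aware Power Control for Over-the-Air Federated Edge Learning on an Isotropic Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *over-the-air federated edge learning* (Air-FEEL), $K$ devices scale their $q$-dimensional stochastic gradients and transmit them simultaneously for $N$ rounds. Standard power control designs choose the scaling factors from the channels and from bounds or statistics of the gradients. This paper determines how much more can be gained when the factors depend on the gradients themselves. We consider an isotropic quadratic loss with i.i.d. Gaussian gradient noise, known channel gains, and average and maximum power constraints. First, if $NK=o(q)$, the lower bound on the optimality gap of channel-only policies holds up to a factor $1-o(1)$ for all policies, even those that know future samples. Next, for $NK=O(q)$, $K=o(q)$ and a fixed initial gap, we find the optimal gap of centrally controlled causal policies, up to a vanishing error, for every channel sequence. It is described by a scalar differential equation and attained by clipped channel inversion multiplied by a rectified inner product. For static, peak-limited channels and large $NK/q$, the noise then costs an additive delay, with an explicit optimal constant, whereas channel-only policies suffer a multiplicative slowdown. Finally, if $N/q\to\infty$ and $K\le q$, a policy in which each device uses only its own gradients asymptotically attains the gap of error-free aggregation, under i.i.d. fading and any fixed total power shared equally.

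**Index Terms**—Federated learning, over-the-air computation, power control, stochastic gradient descent, lower bounds.

## I. Introduction

Federated edge learning trains a model on data that stay at wireless devices, and much of its cost lies in uploading high-dimensional gradients. Air-FEEL reduces this cost by letting the multiple access channel add the gradients [2], [3]. Fading and noise distort the sum, and the basic remedy is to control the transmit powers.

Powers minimizing the *mean squared error* (MSE) of the sum were derived in [4], [5] and adapted to the mean and variance of the gradients in [6]. Cao, Zhu, Xu, Wang and Cui [1] optimized the powers over the whole training period by minimizing an upper bound on the optimality gap. Later designs trade bias against variance [7]. On the converse side, order-wise limits are known for convex optimization over a single link whose encoder sees only the current gradient [8].

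One step in [1] motivates this paper. The power constraints there are first stated for the signals actually transmitted, which allows the scaling factors to depend on the gradients. They are then tightened by means of a gradient bound, so that the design needs no non-causal gradient information [1, Sec. IV]. We ask what this information is worth. The answer tells how far power control can be taken while the devices still send scaled gradients.

Gradient-dependent weights are familiar in other settings. Devices have been scheduled by gradient importance [9], and updates have been weighted by their inner product with a reference gradient [10], [11]. In particular, a rectified inner product is used in [11]. Linear convergence can be obtained by a teacher who knows the minimizer [12] or by line search along random directions [13], and rates proportional to $K/q$ are known for weighted evolution strategies [14]. Optimizing a weight function through a limiting differential equation goes back to [15], and control-theoretic versions appear in [16], [17]. To our knowledge, these works give no converse for all weighting rules over a power-limited channel. Nor do they treat a controller that must estimate the minimizer from the very gradients it is sending.

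Our main results concern an isotropic quadratic loss with i.i.d. Gaussian gradient noise, and are as follows.

- **Lower bound for large models:** If $NK=o(q)$, non-causal gradient information improves on the channel-only lower bound by at most a factor $1+o(1)$. The same holds for an arbitrary server algorithm if $NK\ln q=o(q)$ and the initial gap and *signal-to-noise ratios* (SNRs) are polynomially bounded.
- **Optimal causal power control:** For $NK=O(q)$, $K=o(q)$ and a fixed initial gap, we prove asymptotically matching bounds over all causal policies and learning rates. On static, peak-limited channels, gradient information gives a strict gain whenever $NK/q$ has a positive limit. As this limit grows, the delay relative to error-free training tends to $c_\gamma q/K$ rounds, for an explicit $c_\gamma$.
- **Power control with local information:** If $N/q\to\infty$, $K\le q$, the fading is i.i.d. and each budget is at least of order $1/K$, a decentralized policy attains the error-free gap with leading constant one.

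*Notations:* $(x)_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. For a random vector $Y$, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The index $k$ runs over devices and $n$ over rounds.

## II. System Model

### A. Learning Model

**Assumption 1** (Loss and gradient noise). The loss is $F(w)=\frac\delta2\|w-\theta\|^2$ on $\mathbb R^q$. At round $n$, device $k$ computes $g_{k,n}=\nabla F(w_n)+\xi_{k,n}$, where the $\xi_{k,n}$ are i.i.d. $\mathcal N(0,\sigma^2I)$.

This model belongs to the class of smooth Polyak-Łojasiewicz losses with bounded gradient variance studied in [1]. We do not assume bounded sample gradients, which is how [1] removes the gradients from its design.

We measure $w$ in units of $\sigma/\delta$ and gradients in units of $\sigma$. Then
$$g_{k,n}=w_n-\theta+\xi_{k,n}=w_n-X_{k,n},\qquad X_{k,n}\sim\mathcal N(\theta,I),\tag{1}$$
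and we call $X_{k,n}$ a sample. The expected optimality gap is $\sigma^2/(2\delta)$ times
$$\mathcal G=\mathbb E\|w_{N+1}-\theta\|^2.\tag{2}$$

**Assumption 2** (Prior knowledge). The minimizer has law $\theta\sim\mathcal N(m_1,I/t_1)$ with $t_1\in(0,\infty]$, and is independent of all noise. The initial model $w_1$ is deterministic, and the initial gap $x_1=\|w_1-m_1\|^2+q/t_1$ is positive.

Two cases are of particular interest. In the *uninformed case*, $w_1=m_1$ and $t_1=q/x_1$, so everything must be learned from the samples. In the *informed case*, $t_1=\infty$, so the power controller knows the true gradient.

### B. Over-the-Air Aggregation

The channel gains $h_{k,n}\ge0$ are arbitrary and known in advance, as in [1]. Device $k$ sends $\sqrt{p_{k,n}}$ times its gradient, and the receiver noise has variance $\sigma_z^2$ per entry. With $a_{k,n}=h_{k,n}\sqrt{p_{k,n}}\,\sigma/\sigma_z$, the normalized received signal is
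$$y_n=\sum_k a_{k,n}g_{k,n}+z_n,\tag{3}$$
where the $z_n\sim\mathcal N(0,I)$ are independent of each other, of $\theta$ and of the samples. The server performs the update
$$w_{n+1}=w_n-\eta_ny_n,\qquad \eta_n\ge0.\tag{4}$$

The received SNR of device $k$ is $s_{k,n}=\frac1q\mathbb E[a_{k,n}^2\|g_{k,n}\|^2]$. The maximum and average power constraints of [1, Sec. II-C] require the array $s$ to lie in
$$\mathcal S=\Big\{\Big(\frac{h_{k,n}^2P_{k,n}}{\sigma_z^2}\Big)_{k,n}:\ 0\le P_{k,n}\le P_k^{\max},\ \ \frac1N\sum_nP_{k,n}\le P_k^{\rm ave}\Big\}.\tag{5}$$
All policies below obey (5). We write $a_n$ and $s_n$ for the vectors of round $n$.

### C. Classes of Power Control Policies

Let $\mathcal F_n$ be generated by the samples and channel noise before round $n$, together with an independent random seed. We distinguish four nested classes.

- **Channel-only:** $a_n$ and $\eta_n$ are deterministic. Both designs of [1] belong to this class.
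- **Local:** $\eta_n$ is deterministic, and $a_{k,n}$ depends only on the models and on device $k$'s gradients up to round $n$.
- **Causal:** $\eta_n$ is $\mathcal F_n$-measurable, and $a_n$ depends on $\mathcal F_n$ and on all gradients of round $n$.
- **Non-causal:** $a_n$ and $\eta_n$ depend on $\mathcal F_n$, on $\theta$, and on the samples of all $N$ rounds.

## III. Convergence Analysis

### A. Optimality Gap of Channel-Only Policies

We measure the quality of a round by its *effective number of gradients*,
$$\Gamma(s)=\max_{0\le\alpha_k\le\sqrt{s_k}}J(\alpha),\qquad J(\alpha)=\frac{(\sum_k\alpha_k)^2}{1+\|\alpha\|^2}.\tag{6}$$
For equal SNRs $s_k=s$, it equals $K\cdot Ks/(1+Ks)$.

**Lemma 1.** The function $\Gamma$ is concave and nondecreasing, takes values in $[0,K]$, and satisfies $\Gamma(cs)\le c\Gamma(s)$ for $c\ge1$. Moreover,
$$K-\Gamma(s)=\min_{\lambda\ge0,\ 0\le\alpha_k\le\sqrt{s_k}}\ \sum_k(\lambda\alpha_k-1)^2+\lambda^2,\tag{7}$$
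and the minimum is attained with $\alpha_k=\min\{\sqrt{s_k},1/\lambda\}$ and $\lambda^2\le K$.

*Proof:* See Appendix A. ∎

Problem (7) and its clipped channel inversion solution are those of [4], [5]. Define
$$M^\star=\max_{s\in\mathcal S}\sum_n\Gamma(s_n),\qquad \mathcal G_0=\Big(\frac1{x_1}+\frac{M^\star}q\Big)^{-1}.\tag{8}$$
A standard linear estimation argument gives our benchmark.

**Proposition 1.** The smallest gap of a channel-only policy lies between $\mathcal G_0$ and $(1+x_1/q)\mathcal G_0$.

*Proof:* See Appendix A. ∎

### B. A Lower Bound for All Policies

**Theorem 1** (Large models). Consider the uninformed case.

(a) Every non-causal policy satisfies
$$\mathcal G\ge\Big(1-\frac{\sqrt{N(K+1)+1}+2}{\sqrt q}\Big)_+^4\,\mathcal G_0.\tag{9}$$

(b) Replace (4) by any rule that computes $w_{n+1}$ from $y_1,\dots,y_n$ and the seed. Suppose that $q\to\infty$, that $NK\ln q=o(q)$, and that $x_1$ and all SNRs in $\mathcal S$ are at most $q^c$ for a fixed $c\ge1$. Then $\mathcal G\ge(1-o(1))\mathcal G_0$, uniformly over such rules and over non-causal policies.

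*Proof:* See Appendix B. ∎

**Remark 1.** If $x_1=o(q)$ and $NK=o(q)$, discarding the gradient information is therefore asymptotically lossless. This includes initial gaps $x_1\gg q/M^\star$, for which training reduces the gap by an unbounded factor. The bound also covers gradient-based device scheduling, since a silent device has $a_{k,n}=0$.

## IV. Power Control Optimization

We now turn to $NK$ of order $q$, where gradient information begins to help.

### A. Optimal Causal Policy

Given $\mathcal F_n$, the minimizer has law $\mathcal N(m_n,I/t_n)$, where
$$t_{n+1}=t_n+K,\qquad m_{n+1}=m_n+\frac1{t_{n+1}}\sum_k(X_{k,n}-m_n).\tag{10}$$
Thus $d_n=w_n-m_n$ is the controller's estimate of the true gradient, and $x_n=\|d_n\|^2+q/t_n$ is the conditional gap.

For $x,v\ge0$ and a standard normal $Z$, define
$$H(x,v)=\mathbb E\big[(x+\sqrt vZ)_+^2\big]=(x^2+v)\Phi\Big(\frac x{\sqrt v}\Big)+x\sqrt v\,\varphi\Big(\frac x{\sqrt v}\Big).\tag{11}$$
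This function is nondecreasing and locally Lipschitz in both arguments. Since $\partial_vH=\Phi(x/\sqrt v)\in[\frac12,1]$, we have $x^2+v/2\le H\le x^2+v$.

Let round $n$ occupy the time interval $[\tau_n,\tau_{n+1})$, where $\tau_n=(n-1)K/q$, and put $T=NK/q$. Define
$$\underline x(\tau)=\frac1{t_1/q+\tau},\qquad \psi(x,\tau)=H\big(x,(x-\underline x(\tau))_+\big).\tag{12}$$
In the uninformed case, $\underline x$ is the gap of error-free aggregation with optimal learning rates. For a profile $\gamma:[0,T]\to[0,1]$, let $\bar x(\tau;\gamma)$ solve
$$\frac{d\bar x}{d\tau}=-\gamma(\tau)\,\psi(\bar x,\tau),\qquad \bar x(0)=x_1.\tag{13}$$
An array $s$ defines the profile $\gamma_s$ that equals $\Gamma(s_n)/K$ during round $n$.

The constraints (5) hold only in expectation, so a policy may spend different powers on different sample paths. Part (b) of the next lemma shows that this does not help.

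**Lemma 2.** (a) Equation (13) has a unique solution, and $\max\{\underline x(\tau),x_1e^{-(1+x_1)\tau}\}\le\bar x(\tau;\gamma)\le x_1$.

(b) If $\gamma$ is a random profile and $\gamma^\circ$ is a deterministic profile with $\mathbb E\gamma\le\gamma^\circ$, then $\mathbb E\,\bar x(T;\gamma)\ge\bar x(T;\gamma^\circ)$.

*Proof:* See Appendix C. ∎

**Theorem 2** (Optimal gap of causal policies). Suppose $NK\le T_0q$. Let $\mathcal G^\star$ be the infimum of $\mathcal G$ over causal policies, and let $\Psi^\star=\min_{s\in\mathcal S}\bar x(T;\gamma_s)$. For all channel gains and power budgets,
$$|\mathcal G^\star-\Psi^\star|\le C\Big(\frac{K+\ln q}q\Big)^{1/4},\tag{14}$$
where $C$ depends only on $x_1$ and $T_0$.

The upper bound is attained as follows. Take a minimizing $s$, let $(\lambda_n,\alpha_n)$ solve (7) for $s_n$ as in Lemma 1, and put $\bar x_n=\bar x(\tau_n;\gamma_s)$. Use
$$a_{k,n}=\alpha_{k,n}\frac{S_{k,n}}{\sqrt{Q_n}},\qquad S_{k,n}=\Big(g_{k,n}^Td_n+\frac q{t_n}\Big)_+,\qquad \eta_n=\frac{\lambda_n\sqrt{\psi(\bar x_n,\tau_n)}}q,\tag{15}$$
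where $Q_n=\frac1q\mathbb E[S_{1,n}^2\|g_{1,n}\|^2\mid\mathcal F_n]$. The devices stay silent from the first round, if any, in which $x_n>2x_1$.

*Proof:* See Appendix D. ∎

**Remark 2.** Theorem 2 has two consequences for design.

- **The optimal amplitude factorizes.** The factor $\alpha_{k,n}$ is clipped channel inversion. The factor $S_{k,n}$ spends power on gradients that agree with the controller's estimate. The learning rates are fixed in advance, so the server needs no side information.
- **The gain comes from what the controller knows beyond the current model.** Channel-only policies follow (13) with $\psi$ replaced by $H(x,0)=x^2$. Gradient information adds the second argument of $H$, which is the squared distance between the server's model and the controller's estimate of $\theta$.

### B. The Informed and Uninformed Cases

Write $\Omega(c)=H(1,c)$. In the following corollaries $x_1$ is fixed. They describe $\Psi^\star$, so the limit $q\to\infty$ with $K=o(q)$ is taken first.

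**Corollary 1** (Exponential decay). In the informed case, $\Psi^\star$ is determined by
$$\int_{1/x_1}^{1/\Psi^\star}\frac{dc}{\Omega(c)}=\frac{M^\star}q.\tag{16}$$
Hence $\Psi^\star=\Theta(e^{-M^\star/(2q)})$ as $M^\star/q\to\infty$, whereas $\mathcal G_0\sim q/M^\star$.

**Corollary 2** (Additive delay). Consider the uninformed case with static channels and $P_k^{\rm ave}\ge P_k^{\max}$. Let the value $\gamma\in(0,1)$ of $\Gamma/K$ at full power be fixed. Then $\Psi^\star<\mathcal G_0$ for every $T>0$, and as $T\to\infty$,
$$\frac1{\Psi^\star}=\frac1{x_1}+T-c_\gamma+o(1),\qquad\text{where }\ \Omega(c_\gamma)=\frac1\gamma.\tag{17}$$
The constant satisfies $1/\gamma-1\le c_\gamma\le2(1/\gamma-1)$.

*Proof of both corollaries:* See Appendix E. ∎

**Remark 3.** The reciprocal gap is $1/x_1+T$ with error-free aggregation and at most $1/x_1+\gamma T$ with channel-only power control. Gradient information thus replaces a slowdown by the factor $1/\gamma$ with a delay of $c_\gamma q/K$ rounds, and no causal policy has a smaller limiting delay. The strict inequality also shows that the range $NK=o(q)$ in Remark 1 cannot be enlarged in general.

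### C. Power Control with Local Information

Policy (15) pools the past gradients of all devices. For long training periods, pooling is unnecessary to leading order.

**Theorem 3** (Local policies). Consider the uninformed case with $x_1$ fixed, $K\le q$ and $N/q\to\infty$. Let the channel gains be drawn i.i.d. from a fixed law that is not concentrated at zero. Suppose $\min\{P_k^{\max},P_k^{\rm ave}\}\ge c\sigma_z^2/K$ for a fixed $c>0$. Then, with probability tending to one over the channels, there is a local policy with
$$\mathcal G=(1+o(1))\frac q{NK}.\tag{18}$$
This is asymptotically the smallest gap of any estimator that sees all $NK$ samples.

*Proof:* See Appendix F. ∎

**Remark 4.** The policy uses channel-only training for most rounds. Each device then forms the difference between the model and the mean of its own samples. In the remaining rounds, it transmits only those gradients that have a positive inner product with this difference. On average this conveys an amplified residual, in the spirit of feedback coding [18], although every transmitted signal is a nonnegative multiple of a fresh gradient.

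## V. Numerical Examples

The following values are evaluations of the formulas above, not simulations.

For a quadratic with the size $q=582{,}026$ of the neural network in [1], and with $K=10$ and $N=200$, bound (9) gives $\mathcal G\ge0.76\,\mathcal G_0$ for every non-causal policy.

For long training with equal SNRs $s$, Corollary 2 gives the following costs relative to error-free aggregation.

| $Ks$ | $\gamma$ | Channel-only slowdown | Optimal causal delay (rounds) |
|---|---|---|---|
| $9$ | $0.9$ | $\times1.11$ | $0.11\,q/K$ |
| $1$ | $0.5$ | $\times2$ | $1.09\,q/K$ |
| $1/9$ | $0.1$ | $\times10$ | $13.1\,q/K$ |

## VI. Conclusion

For an isotropic quadratic loss with Gaussian gradient noise, we determined the value of gradient information for power control in Air-FEEL. It is negligible when $NK$ and the initial gap are $o(q)$. For causal policies with $NK$ of order $q$ and $K=o(q)$, it is given by (13). For $N\gg q$, under the conditions of Theorem 3, it removes the whole leading-order cost of the channel. Three questions remain open.

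- The exact gap of local policies is unknown when $N$ is of order $q$ and $K>1$.
- Theorem 2 concerns causal policies and the update (4). Non-causal policies and general servers may do better when $NK$ is of order $q$.
- General Hessians, anisotropic noise and non-i.i.d. data are not covered by our achievability results.

## Appendix

We use three standard facts, in which $Z\sim\mathcal N(0,I_q)$ and $u\ge0$.

- **(G1)** An $i\times j$ standard Gaussian matrix $G$ with $i\ge j$ satisfies $\mathbb P(\sigma_{\min}(G)\le\sqrt i-\sqrt j-u)\le e^{-u^2/2}$ [19, Thm. II.13].
- **(G2)** For every fixed $v$, $\|Z+v\|$ stochastically dominates $\|Z\|$ [20].
- **(G3)** $\mathbb P(\|Z\|^2\le(1-\epsilon)q)\le e^{-q\epsilon^2/4}$ for $0<\epsilon<1$, and $\mathbb P(\|Z\|\ge\sqrt q+u)\le e^{-u^2/2}$.

### A. Proofs of Lemma 1 and Proposition 1

Subtracting the objective of (7) from $K$ gives $2\lambda\sum_k\alpha_k-\lambda^2(1+\|\alpha\|^2)$, whose maximum over $\lambda$ is $J(\alpha)$. This proves (7) and $\Gamma\le K$. Taking $\lambda=0$ shows that the minimum is at most $K$, so a minimizer has $\lambda^2\le K$.

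Put $b_k=\lambda\alpha_k\le\lambda\sqrt{s_k}$. For every $\mu\in[0,1]^K$,
$$\begin{aligned}2\sum_kb_k-\|b\|^2-\lambda^2&\le2\sum_k(1-\mu_k)b_k-\|b\|^2+2\lambda\sum_k\mu_k\sqrt{s_k}-\lambda^2\\&\le\sum_k(1-\mu_k)^2+\Big(\sum_k\mu_k\sqrt{s_k}\Big)^2.\end{aligned}$$
Equality holds if $\lambda$ solves $\lambda=\sum_k\sqrt{s_k}(1-\lambda\sqrt{s_k})_+$, with $\mu_k=(1-\lambda\sqrt{s_k})_+$ and $b_k=1-\mu_k$. This gives the stated minimizer. It also expresses $\Gamma$ as a minimum of concave nondecreasing functions, because each $\sqrt{s_js_k}$ is concave. Concavity and $\Gamma(0)=0$ give $\Gamma(cs)\le c\Gamma(s)$.

For the proposition, we use the identity
$$\min_{\eta\ge0}\Big\{\Big(1-\eta\sum_ka_k\Big)^2V+\eta^2(1+\|a\|^2)\Big\}=\frac1{1/V+J(a)}.\tag{19}$$
Under a channel-only policy, $V_n=\mathbb E\|w_n-\theta\|^2/q$ evolves by the expression in braces, and $s_{k,n}=a_{k,n}^2(1+V_n)$. Thus $1/V_{n+1}\le1/V_n+\Gamma(s_n)$, which proves the lower bound.

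Conversely, take $s$ optimal in (8), $\alpha_n$ optimal in (6), $a_n=\alpha_n/\sqrt{1+V_1}$, and the minimizing $\eta_n$. Then $V_n\le V_1$, so the policy is feasible, and $J(a_n)\ge\Gamma(s_n)/(1+V_1)$. This proves the upper bound. ∎

### B. Proof of Theorem 1

Let $\hat s_{k,n}=a_{k,n}^2\|g_{k,n}\|^2/q$ and $\hat M=\sum_n\Gamma(\hat s_n)$. Concavity gives $\mathbb E\hat M\le M^\star$. By the Cauchy-Schwarz inequality, every random variable $Y\ge0$ satisfies
$$\mathbb E\Big[\frac{qY^2}{t_1+\hat M}\Big]\ge(\mathbb EY)^2\,\mathcal G_0.\tag{20}$$

*Part (a).* Let $j=N(K+1)+1$, and assume $j\le q$, since otherwise there is nothing to prove. The vectors $\sqrt{t_1}(w_1-\theta)$, $\xi_{k,n}$ and $z_n$ form a $q\times j$ standard Gaussian matrix $G$. By induction, $w_n-\theta=Gv_n$, where the random vector $v_n$ vanishes on the columns of round $n$ and later. We have $\|v_1\|^2=1/t_1$, and $\|v_n\|^2$ evolves by the expression in braces in (19). Hence
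$$\|v_{N+1}\|^{-2}\le t_1+\sum_nJ(a_n).$$

Let $\ell=\min\{1,\sigma_{\min}(G)/\sqrt q\}$. Since $g_{k,n}$ has coefficient one on the column $\xi_{k,n}$, we have $\|g_{k,n}\|^2\ge q\ell^2$. Therefore $J(a_n)\le\Gamma(\hat s_n/\ell^2)\le\Gamma(\hat s_n)/\ell^2$, and
$$\|w_{N+1}-\theta\|^2\ge q\ell^2\|v_{N+1}\|^2\ge\frac{q\ell^4}{t_1+\hat M}.$$
By (20), $\mathcal G\ge(\mathbb E\ell)^4\mathcal G_0$. Integrating (G1) gives $\mathbb E\ell\ge1-(\sqrt j+\sqrt{\pi/2})/\sqrt q$, which proves (9).

*Part (b).* The amplitudes can be described with $o(q)$ nats, which allows a change of measure of the kind used in adaptive data analysis [21].

Take $w_1=0$, fix $\epsilon\in(0,\frac12)$, and let $B=q^{c+2}$. Call round $n$ *regular* if, for all $k$,

(i) $\|g_{k,n}\|^2\ge(1-\epsilon)q$, and

(ii) $\|X_{k,n}\|^2\le qB$ and $\hat s_{k,n}\le B$.

By Markov's inequality, (ii) holds in all rounds with probability $1-o(1)$. Define a modified policy that sets all amplitudes to zero from the first irregular round onward.

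For the modified policy, let $\rho_n=\|w_n\|+\sqrt{qB}$, $j_{k,n}=\lfloor K\rho_na_{k,n}\rfloor$ and $\hat a_{k,n}=j_{k,n}/(K\rho_n)$. In a regular round, $\|g_{k,n}\|\le\rho_n$, $a_{k,n}^2\le2B$, and
$$a_{k,n}\rho_n\le a_{k,n}\big(\|g_{k,n}\|+2\sqrt{qB}\big)\le4\sqrt qB.$$
In every round, therefore, $j_{k,n}\le j_{\max}=\lfloor4K\sqrt qB\rfloor$ and $\|\sum_k(a_{k,n}-\hat a_{k,n})g_{k,n}\|\le1$.

Let $\mathsf P$ be the joint law of the seed, $\theta$, the samples and $(j_n,y_n)_{n\le N}$ under the modified policy. Let $\mathsf Q$ be the law obtained with the same server when the $j_{k,n}$ are drawn independently and uniformly from $\{0,\dots,j_{\max}\}$ and $y_n=\sum_k\hat a_{k,n}g_{k,n}+z_n$. Under $\mathsf P$, the seed, $\theta$, the samples and the earlier outputs determine the earlier noise, and hence $a_n$. The chain rule for relative entropy gives
$$D(\mathsf P\|\mathsf Q)\le N\big(K\ln(j_{\max}+1)+\tfrac12\big)=o(q).$$

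Under $\mathsf Q$, the noise $\xi_{k,n}$ is independent of $(w_n,\theta)$. Given $\theta$, the seed, $j_n$ and the earlier pairs $(j_i,y_i)$, the output $y_n$ is Gaussian with mean $(\sum_k\hat a_{k,n})(w_n-\theta)$ and covariance $(1+\|\hat a_n\|^2)I$. The posterior of $\theta$ given the seed and all pairs is thus Gaussian with covariance $I/\Lambda$, where $\Lambda=t_1+\sum_nJ(\hat a_n)$.

Let $\mathcal B$ be the event that (i) fails in some round or that $\Lambda\|w_{N+1}-\theta\|^2<(1-\epsilon)q$. By (G2) and (G3), $\mathsf Q(\mathcal B)\le(NK+1)e^{-q\epsilon^2/4}$. The data processing inequality then gives
$$\mathsf P(\mathcal B)\le\frac{D(\mathsf P\|\mathsf Q)+\ln2}{\ln(1/\mathsf Q(\mathcal B))}=o(1).$$

With probability $1-o(1)$, the original run satisfies (ii) throughout and the modified run avoids $\mathcal B$. There is then no irregular round, so the two runs coincide. Moreover, $\hat a_{k,n}^2\le\hat s_{k,n}/(1-\epsilon)$, so $\Lambda\le(t_1+\hat M)/(1-\epsilon)$ and
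$$\|w_{N+1}-\theta\|^2\ge\frac{(1-\epsilon)^2q}{t_1+\hat M}.$$
Apply (20) to the indicator of this event, and let $\epsilon\to0$. ∎

### C. Proof of Lemma 2

(a) The function $\psi$ is locally Lipschitz and satisfies $0\le\psi\le(1+x_1)x$ for $0\le x\le x_1$. This gives existence, uniqueness and $x_1e^{-(1+x_1)\tau}\le\bar x\le x_1$. Wherever $\bar x<\underline x$, we would have $\bar x'=-\gamma\bar x^2\ge-\underline x^2=\underline x'$. Since $\bar x(0)\ge\underline x(0)$, this never occurs.

(b) For $y>\underline x(\tau)$, let $v=y-\underline x(\tau)$ and $Y\sim\mathcal N(y,v)$. Then
$$\frac{\partial_\tau\psi}{\psi}(y,\tau)=\frac{\underline x(\tau)^2}{\mathbb E[Y^2\mid Y>0]},\qquad \mathbb E[Y^2\mid Y>0]=y^2+v+y\sqrt v\,\frac{\varphi(y/\sqrt v)}{\Phi(y/\sqrt v)}.$$
The conditional moment increases with $v$, because $\varphi/\Phi$ is decreasing. It increases with $y$ for fixed $v$, because Gaussian shifts have monotone likelihood ratios. Hence $\partial_\tau\psi/\psi$ is nonnegative and nonincreasing in $y$.

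Let $V(x,\tau)=\int_x^{x_1}dy/\psi(y,\tau)$, which is decreasing and convex in $x$. Put $W(\tau)=V(\bar x(\tau;\gamma),\tau)$. Differentiating, and changing the variable of integration from $y$ to $V(y,\tau)$, gives
$$W'=\gamma-f(W,\tau),\qquad f(W,\tau)=\int_0^W\frac{\partial_\tau\psi}\psi\big(V^{-1}(u,\tau),\tau\big)\,du.$$
The integrand is nonnegative and nondecreasing in $u$. Thus $f(\cdot,\tau)$ is convex and nondecreasing on the interval of values allowed by part (a).

By Jensen's inequality, $(\mathbb EW)'\le\gamma^\circ-f(\mathbb EW,\tau)$, while the function $W^\circ$ associated with $\gamma^\circ$ satisfies this relation with equality. The difference $\mathbb EW-W^\circ$ starts at zero and cannot increase while positive, so $\mathbb EW\le W^\circ$. Finally,
$$V\big(\mathbb E\bar x(T;\gamma),T\big)\le\mathbb EW(T)\le V\big(\bar x(T;\gamma^\circ),T\big),$$
and the claim follows because $V$ is decreasing in $x$. ∎

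### D. Proof of Theorem 2

Constants in this proof depend only on $x_1$ and $T_0$. Let $\epsilon=\sqrt{(K+\ln q)/q}$, so that $K/q\le\epsilon^2$. Both $\mathcal G^\star$ and $\Psi^\star$ lie in $[0,x_1]$, so we may assume that $\epsilon$ is small. Note that $t_n\ge q/x_1$ and $\mathcal G=\mathbb Ex_{N+1}$. When $t_1=\infty$, we read $1/t_n$ as zero.

#### 1) One round

Condition on $\mathcal F_n$, drop the index $n$, and mark quantities of round $n+1$ by a prime. Put $r=\|d\|$, $b_k=\eta a_k$ and $\nu_k=g_k-d=\xi_k+m-\theta$. The matrix $[z,\nu_1,\dots,\nu_K]$ has i.i.d. centered Gaussian rows with covariance
$$\Sigma=\mathrm{diag}\big(1,\ I+\mathbf 1\mathbf 1^T/t\big),\qquad I\preceq\Sigma\preceq(1+K/t)I.$$
Choose an orthonormal basis whose first vector is $d/r$, or any basis if $r=0$. In this basis, let $R=(R_0,\dots,R_K)$ be the first row of the matrix and $G_\perp$ the remaining $q-1$ rows. They are independent.

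By (4) and (10),
$$d'=\Big(1-\sum_kb_k\Big)d-\eta z-\sum_k\Big(b_k-\frac1{t'}\Big)\nu_k.$$
With $\beta=(\eta,b_1-1/t',\dots,b_K-1/t')$ and $\bar R=\sum_{k\ge1}R_k/t'$, this yields
$$x'=\frac q{t'}+(r-A)^2+\|G_\perp\beta\|^2,\tag{21}$$
where
$$A=r\sum_kb_k+\beta^TR=\sum_kb_k(r+R_k)+\eta R_0-\bar R.$$
The score in (15) equals $S_k=(x+rR_k)_+$. Its second moment is $H(x,r^2(1+1/t))$, so for $x\le2x_1$,
$$\psi(x,\tau_n)\le\mathbb ES_k^2\le\psi(x,\tau_n)+C/q.\tag{22}$$
Finally, if a profile equals $\Gamma_n/K$ during round $n$, the Lipschitz continuity of $\psi$ gives
$$\bar x_{n+1}=\bar x_n-\frac{\Gamma_n}q\psi(\bar x_n,\tau_n)+O(K^2/q^2).\tag{23}$$

#### 2) Lower bound

Fix a causal policy. Let $\tilde s_{k,n}=\frac1q\mathbb E[a_{k,n}^2\|g_{k,n}\|^2\mid\mathcal F_n]$, $\Gamma_n=\Gamma(\tilde s_n)$ and $\bar x_n=\bar x(\tau_n;\gamma_{\tilde s})$. Then $\bar x_{n+1}$ is $\mathcal F_n$-measurable. We claim that $U_n=(\bar x_n-x_n)_+\in[0,x_1]$ satisfies
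$$\mathbb E[U_{n+1}^2\mid\mathcal F_n]\le U_n^2+C\epsilon K/q.\tag{24}$$
Summing (24) gives $\mathbb EU_{N+1}^2\le C\epsilon$, and hence $\mathcal G\ge\mathbb E\bar x_{N+1}-C\sqrt\epsilon$. Since $s=\mathbb E\tilde s$ lies in $\mathcal S$ and $\mathbb E\Gamma_n\le\Gamma(s_n)$, Lemma 2(b) gives $\mathbb E\bar x_{N+1}\ge\Psi^\star$. It therefore suffices to prove (24).

Let
$$q_-=\big(\sqrt{q-1}-\sqrt{K+1}-2\sqrt{\ln q}\big)^2=(1-O(\epsilon))q.$$
By (G1) and $\Sigma\succeq I$, the event $\mathcal E=\{\sigma_{\min}(G_\perp)^2\ge q_-\}$ fails with probability at most $q^{-2}$. Its complement contributes at most $x_1^2q^{-2}$ to (24). On $\mathcal E$, we have $\|g_k\|^2\ge q_-$ for all $k$.

*Case 1: $x>2x_1$.* Suppose that $\mathcal E$ holds and $U'>0$. Then $x'<x_1$, so (21) gives $\|\beta\|^2\le x_1/q_-$. Hence $\sum_kb_k\le\sqrt K\|\beta\|+K/t=O(\epsilon)$. The triangle inequality in $\mathbb R^2$, applied to the first two terms of (21), gives
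$$\sqrt{x_1}>\sqrt{x'}\ge(1-O(\epsilon))\sqrt x-\sqrt{x_1/q_-}\,\|R\|.$$
This forces $\|R\|\ge\sqrt q/4$. Since $\mathbb E\|R\|^4\le CK^2$, that event has probability at most $CK^2/q^2$, and (24) follows.

For the other two cases, let $x\le2x_1$. In (21), use $(r-A)^2\ge r^2-2rA$ and, on $\mathcal E$, $\|G_\perp\beta\|^2\ge q_-\|\beta\|^2$. We also have
$$r^2+rR_k+\frac{q_-}{t'}\le S_k,\qquad \frac qt-\frac q{t'}-\frac{Kq_-}{t'^2}=\frac K{t'}\Big(\frac qt-\frac{q_-}{t'}\Big)\le C\epsilon\frac Kq.$$
Define $\tilde b_k=\min\{b_k,S_k/q_-\}\,\mathbf 1\{\|g_k\|^2\ge q_-\}$. On $\mathcal E$, replacing $b_k$ by $\tilde b_k$ does not decrease $2b_kS_k-q_-b_k^2$. Therefore, on $\mathcal E$,
$$x'\ge x-D-C\epsilon K/q,\qquad D=Y-q_-\eta^2+2r\eta R_0-2r\bar R,\tag{25}$$
where $Y=\sum_k(2\tilde b_kS_k-q_-\tilde b_k^2)$. Since $0\le Y\le\sum_kS_k^2/q_-$, we have $\mathbb EY^2\le CK^2/q^2$. Also, $\mathbb E\bar R^2=K/(tt')\le CK/q^2$.

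*Case 2: $x\le2x_1$ and $q_-\eta^2>\epsilon$.* The inequality $2r\eta R_0\le q_-\eta^2/2+2r^2R_0^2/q_-$ gives $D\le\tilde Y-\epsilon/2$, where $\tilde Y=Y+2r^2R_0^2/q_-+2r|\bar R|$. Thus
$$\mathbb ED_+\le\frac{\mathbb E\tilde Y^2}{2\epsilon}\le\frac{CK^2}{\epsilon q^2}\le C\epsilon\frac Kq.$$
On $\mathcal E$, we have $U'\le U+D_++C\epsilon K/q$, because $\bar x'\le\bar x$. Together with $U'^2\le U^2+2x_1(U'-U)_+$, this proves (24).

*Case 3: $x\le2x_1$ and $q_-\eta^2\le\epsilon$.* Here $\mathrm{Var}\,D\le C(K^2/q^2+\epsilon/q)\le C\epsilon K/q$. By the definition of $\tilde s_k$, we can write $\|\tilde b_k\|_{L^2}=\eta\alpha_k$ with $\alpha_k^2\le\tilde s_kq/q_-$. The Cauchy-Schwarz inequality, Lemma 1 and (22) give
$$\begin{aligned}\mathbb ED&\le2\eta\|S_1\|_{L^2}\sum_k\alpha_k-q_-\eta^2(1+\|\alpha\|^2)\\&\le\frac{\mathbb ES_1^2}{q_-}J(\alpha)\le\frac{\Gamma_n}q\psi(x,\tau_n)+C\epsilon\frac Kq.\end{aligned}$$
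On $\mathcal E$, (25) gives $U'\le W_+$ with $W=\bar x'-x+D+C\epsilon K/q$. By (23),
$$\mathbb EW\le\bar x-x+\frac{\Gamma_n}q\big[\psi(x,\tau_n)-\psi(\bar x,\tau_n)\big]+C\epsilon\frac Kq\le U+C\epsilon\frac Kq.$$
The last step uses the monotonicity of $\psi$ if $x\le\bar x$. If $x>\bar x$, it uses the Lipschitz bound and the smallness of $K/q$. Now (24) follows from $\mathbb EW_+^2\le(\mathbb EW)_+^2+\mathrm{Var}\,W$.

#### 3) Upper bound

Under (15), the conditional SNR of device $k$ is either $\alpha_{k,n}^2\le s_{k,n}$ or zero, so the policy is feasible. Let $n^*$ be the first round with $x_n>2x_1$, and consider $n<n^*$. Almost surely $x>0$, and hence $Q>0$.

For $p\le8$, we have $\|S_k\|_{L^p}\le x+Cr\le C\|S_k\|_{L^2}$. The part of $g_k$ orthogonal to the first basis vector is independent of $S_k$ and has mean squared norm $(q-1)(1+1/t)$. Hence $Q=(1+O(1/q))\mathbb ES_k^2$.

Write $\bar\psi=\psi(\bar x_n,\tau_n)$. Then $b_k=\lambda\alpha_k\sqrt{\bar\psi}\,S_k/(q\sqrt Q)$, with $\lambda\alpha_k\le1$ and $\lambda^2\le K$. It follows that
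$$\|b_k\|_{L^8}\le\frac Cq,\qquad \|A\|_{L^4}\le\frac{CK}q,\qquad \big\|\,\|\beta\|^2\big\|_{L^2}\le\frac{CK}{q^2}.$$
Since $\beta$ is a function of $R$, the term $\|G_\perp\beta\|^2$ equals $\beta^T\Sigma\beta$ times an independent $\chi^2_{q-1}$ variable. Thus (21) gives $\mathbb E(x'-x)^2\le CK^2/q^2$ and
$$\mathbb E[x'-x]=-\frac{qK}{tt'}-2r\sum_k\mathbb E[b_k(r+R_k)]+q\,\mathbb E\|\beta\|^2+O(K^2/q^2).$$
Expand $\|\beta\|^2$, and use $q/t'=q/t+O(K/q)$ and $b_k(x+rR_k)=b_kS_k$. This yields
$$\begin{aligned}\mathbb E[x'-x]&\le-2\sum_k\mathbb E[b_kS_k]+q\sum_k\mathbb Eb_k^2+q\eta^2+\frac{CK^2}{q^2}\\&\le-\frac1q\Big[2\sqrt{\bar\psi\,\mathbb ES_1^2}\ \lambda\sum_k\alpha_k-\bar\psi\lambda^2(1+\|\alpha\|^2)\Big]+\frac{CK^2}{q^2}.\end{aligned}$$
If $x\ge\bar x$, then $\mathbb ES_1^2\ge\bar\psi$ by (22), so the bracket is at least $\bar\psi\,\Gamma(s_n)$. In that case, (23) gives $\mathbb E[x'-x]\le\bar x'-\bar x+CK^2/q^2$.

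Now put $U_n=(x_n-\bar x_n)_+$. The inequality $(u+v)_+^2\le u_+^2+2u_+v+v^2$ shows that
$$\mathbb E[U_{n+1}^2\mid\mathcal F_n]\le U_n^2+CK^2/q^2\qquad\text{for }n<n^*.$$
With $\hat n=\min\{n^*,N+1\}$, we obtain $\mathbb EU_{\hat n}^2\le CK/q$.

If $n^*>N$, then $x_{N+1}\le\Psi^\star+U_{\hat n}$. If $n^*\le N$, then $U_{\hat n}\ge x_1$, and the silent rounds add at most $q\sum_n\eta_n^2\le C$ to the conditional expected gap. That gap is therefore at most $CU_{\hat n}$. Altogether, $\mathcal G\le\Psi^\star+C\sqrt{K/q}$. ∎

### E. Proofs of Corollaries 1 and 2

Since $H(x,v)=x^2\Omega(v/x^2)$, the reciprocal $\pi=1/\bar x$ obeys
$$\pi'=\gamma\,\Omega\big(\pi(1-\pi\underline x)\big).\tag{26}$$
In the informed case, $\underline x=0$. Separating variables and maximizing $\int_0^T\gamma_s\,d\tau=\sum_n\Gamma(s_n)/q$ gives (16). Minkowski's inequality gives $\Omega(c)\le(1+\sqrt{c/2})^2$, and $\Omega(c)\ge c/2$. Hence $1/\Omega(c)=2/c+O(c^{-3/2})$ for large $c$, so $2\ln(1/\Psi^\star)=M^\star/q+O(1)$.

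In Corollary 2, full power is optimal by Lemma 2(b), and $M^\star/q=\gamma T$. Let $\ell=1/\underline x-\pi\ge0$. Then $\ell(0)=0$, and (26) becomes
$$\ell'=1-\gamma\,\Omega(\pi\underline x\,\ell).$$
We always have $\pi'\ge\gamma$, and the inequality is strict on an initial open interval because $\ell'(0)=1-\gamma>0$. This proves $\Psi^\star<\mathcal G_0$.

The bound $\pi'\ge\gamma$ also gives $\pi\underline x\ge\gamma$. Thus $\ell'<0$ whenever $\ell>c_\gamma/\gamma$, so $\ell$ is bounded. Consequently, $\pi\underline x=1-\ell\underline x\to1$ and $\ell'=\gamma[\Omega(c_\gamma)-\Omega(\ell)]+o(1)$. Since $\Omega'\ge\frac12$, it follows that $\ell\to c_\gamma$, which is (17). The bounds on $c_\gamma$ follow from $1+c/2\le\Omega(c)\le1+c$. ∎

### F. Proof of Theorem 3

By (10), every estimator based on the samples has gap at least $q/(t_1+NK)=(1-o(1))q/(NK)$. It remains to construct the policy. Constants below depend only on $x_1$, $c$ and the fading law.

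#### 1) The mean of a selected gradient

For a unit vector $u$, let $f_u(g)=\sqrt q\,\mathbf 1\{g^Tu>0\}\,g/\|g\|$. Write $\mathbb E_\Delta$ for expectation over $g\sim\mathcal N(\Delta,I)$. By symmetry, $\mathbb E_0f_u=\mu u$ for a number $\mu$ that depends only on $q$. Under $\mathbb E_0$, the norm and direction of $g$ are independent and $\mathbb E_0\|g\|\le\sqrt q$. Hence $\mu\ge\mathbb E_0(g^Tu)_+=1/\sqrt{2\pi}$. We claim that
$$\|\mathbb E_\Delta f_u-\mu u\|\le4\|\Delta\|.\tag{27}$$

Fix a unit vector $e$ and put $\phi=e^Tf_u$, so that $\mathbb E_0\phi^2\le1$. If $\|\Delta\|\le1$, the Cauchy-Schwarz inequality with the Gaussian likelihood ratio gives
$$|\mathbb E_\Delta\phi-\mathbb E_0\phi|\le(e^{\|\Delta\|^2}-1)^{1/2}\le2\|\Delta\|.$$
If $\|\Delta\|>1$, it suffices to show that $\mathbb E_\Delta\phi^2\le4(1+\|\Delta\|^2)$. This is clear for $q\le4$. For $q>4$, use $\phi^2\le q(e^Tg)^2/\|g_\perp\|^2$, where $g_\perp$ is the part of $g$ orthogonal to $e$. The numerator and denominator are independent, and $\mathbb E_\Delta\|g_\perp\|^{-2}\le1/(q-3)$ by (G2). This proves (27).

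#### 2) The policy

Put
$$\omega=\sqrt{q/(NK)},\qquad \varrho=(q/N)^{1/4}\to0,\qquad N_2=\lceil\varrho N\rceil,\qquad N_1=N-N_2.$$
The first phase has $N_1$ rounds and the second has $N_2$. Let $\alpha_{k,n}=\min\{\sqrt c\,h_{k,n},1\}/\sqrt K$, so that the array $(\alpha_{k,n}^2)$ lies in $\mathcal S$. Let $2c_0=\mathbb E\min\{\sqrt c\,h,1\}>0$.

By Hoeffding's inequality, the average of $\sqrt K\alpha_{k,n}$ over each phase is at least $c_0$ for every device, except with probability at most $2Ke^{-2c_0^2\min\{N_1,N_2\}}\to0$. Fix such channels. Reduce the second-phase values so that $\sum_{n>N_1}\alpha_{k,n}=c_0N_2/\sqrt K$ for every $k$.

In the first phase, use the channel-only construction of Appendix A with these $\alpha_n$. Since $\|\alpha_n\|\le1$, Jensen's inequality gives $\sum_{n\le N_1}J(\alpha_n)\ge c_0^2KN_1/2$. The resulting model $w^\circ=w_{N_1+1}$ therefore satisfies $\|w^\circ-\theta\|_{L^2}\le C\omega$.

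Device $k$ computes the mean $\hat\theta_k$ of its first $N_1$ samples $X_{k,n}=w_n-g_{k,n}$. Let $v_k$ be the projection of $w^\circ-\hat\theta_k$ onto the centered ball of radius $\varrho$. In the second phase, use
$$a_{k,n}=\alpha_{k,n}\frac{\|v_k\|}\varrho\frac{\sqrt q}{\|g_{k,n}\|}\mathbf 1\{g_{k,n}^Tv_k>0\},\qquad \eta_n=\eta=\frac\varrho{\mu c_0\sqrt KN_2}.$$
This policy is local. It is feasible because $a_{k,n}^2\|g_{k,n}\|^2/q\le\alpha_{k,n}^2$.

#### 3) Analysis

The vector $w^\circ-\hat\theta_k$ is centered isotropic Gaussian, with variance at most $C/N$ per entry. Since $\varrho\sqrt N=\sqrt q/\varrho$, integrating the upper tail in (G3) gives
$$\|v_k-(w^\circ-\hat\theta_k)\|_{L^2}=o(N^{-1/2})=o(\omega),\tag{28}$$
uniformly in $k$. The last step uses $K\le q$.

Given $\theta$ and $\mathcal F_n$, the $K$ transmitted signals of a second-phase round are independent. By (27), the $k$-th has mean $\alpha_{k,n}\mu v_k/\varrho$, up to an error of norm at most $4\alpha_{k,n}\|w_n-\theta\|$. For $N_1<n\le N+1$, we can therefore write
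$$w_n=w^\circ-\frac1K\sum_k\kappa_{k,n}v_k-B_n-M_n.$$
Here the $\kappa_{k,n}\in[0,1]$ are deterministic, with $\kappa_{k,N+1}=1$. The term $B_n$ collects the errors in the means, and $M_n$ is a martingale. With $E=\max_{N_1<n\le N+1}\|w_n-\theta\|_{L^2}<\infty$, we have
$$\|B_n\|_{L^2}\le\frac{4\varrho}\mu E,\qquad \mathbb E\|M_n\|^2\le2q\eta^2N_2\le C\varrho\,\omega^2.$$

The errors $\hat\theta_k-\theta$ are independent and centered, so (28) gives $\|\frac1K\sum_k\kappa_{k,n}v_k\|_{L^2}\le C\omega$. Thus $E\le C\omega+C\varrho E$, which implies $E\le C\omega$ once $\varrho$ is small.

At $n=N+1$, these estimates show that $w_{N+1}$ differs from $\frac1K\sum_k\hat\theta_k$ by $o(\omega)$ in $L^2$. This average has mean squared error $q/(KN_1)=(1+o(1))\omega^2$, which proves (18). ∎
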